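# The Value of Memory and Foresight in Resource Allocation for a Tandem Queueing System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a line of exponential single-server nodes with Poisson input, adjustable service resources and linear holding costs, under the long-run average criterion. A policy is *local* if each node looks only at its current queue length. It is *feedback-free* if each node may also use its own history and the whole past and future of the nodes upstream, but nothing from downstream. We prove that every feedback-free policy of finite cost can be replaced by a randomized local policy that has, at each node, the same long-run distribution of resources and at most twice the mean queue length. The best deterministic local policy is therefore within a factor 2 of the best feedback-free policy, for any number of nodes and any continuous increasing rate and cost functions. The constant is sharp for two nodes. It still holds in the limit of long feedback delays, but no constant holds against instantaneous feedback. For a single controlled exponential node, we also show that periodic arrivals are the best exogenous input of a given rate, and that foresight of Poisson arrivals can at most halve the mean queue length at a given resource budget. The latter bound is also sharp.

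*Keywords:* Tandem system; Service rate control; Local policy; Future information; Average costs

## 1. Introduction

We consider queues in series whose service rates depend on the resources allocated to them. In production lines and multi-stage computing systems, the easiest rules to operate are those in which a node reacts only to the number of customers it holds. Liu et al. (2015) formulate their two-node model with exactly these policies. For a controller who sees the whole state, the Markov property justifies ignoring the past. It does not do so for a node that sees only its own queue. Such a node can remember when it released customers, pace its departures, and so help the next node. This raises the question of the present paper: how much is lost by using only the current queue length, when no information comes back from downstream?

Service rate control has been studied mainly under full information. Crabill (1972) and George and Harrison (2001) treated one node with Poisson input. Rosberg et al. (1982) and Weber and Stidham (1987) found the monotone structure of optimal centralized policies for queues in series. Yao and Schechner (1989) used the product form to optimize over local policies in closed networks. For power-law costs, Vaze and Nair (2019) showed that fixed speeds are within a constant factor of optimal in a tandem network, with a constant that depends on the cost functions; see also Khanna (2026) for ratios independent of the network. Spencer et al. (2014) showed that advance knowledge of both arrivals and services can reduce delay by an unbounded factor in admission control.

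The closest earlier result is that of Hajek (1983): at an exponential server of *fixed* rate, equally spaced arrivals minimize the mean delay among all inputs of a given rate. Since the M/M/1 mean queue length is at most twice that of the D/M/1 queue, his theorem answers our question for a fixed-rate node. Our node, in contrast, may vary its rate in any way in response to its history and to all future arrivals. Our main contribution is to show that the factor 2 survives this freedom. For linear holding costs it holds at every node of a line of any length, with no change in the distribution of resources used (Theorems 1 and 2). We also extend Hajek's theorem to controlled exponential servers (Theorem 3). The factor 2 is approached by memory alone in a two-node line with a small upstream holding cost (Theorem 4), and by foresight alone at one node under a resource budget (Theorem 5). The upper bounds all come from one inequality for the time-averaged quantiles of the queue length, conditioned on the input. To our knowledge these results are new. We use the model of Liu et al. (2015), but none of their theorems.

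Section 2 describes the model and the policy classes. Section 3 states the optimization problems and reduces them to one node. Section 4 contains the structural properties and main results, and Section 5 lists open questions. The remaining proofs are in the appendices.

## 2. Model Description

Customers arrive at node 1 in a Poisson process of rate $\lambda$ and visit nodes $1,\dots,n$ in order. Each node has one server and an infinite FCFS queue. Let $X_i(t)$ be the number of customers at node $i$. The line starts empty.

Node $i$ uses an amount of resource $a_i(t)\in A_i=[0,\bar a_i]$, with $a_i(t)=0$ when $X_i(t-)=0$. Its service rate is $\mu_i(a_i(t))$. The function $\mu_i$ is continuous and strictly increasing, with $\mu_i(0)=0$ and $\bar\mu_i=\mu_i(\bar a_i)>\lambda$. There are two costs per unit time.

(1) *Resource cost:* $c_i(a_i(t))$, where $c_i$ is continuous and increasing and $c_i(0)=0$.

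(2) *Holding cost:* $h_iX_i(t)$, where $h_i>0$. We write $h=(h_1,\dots,h_n)$.

To specify what each node knows, we take unit-rate Poisson point processes $\Pi_i$ on $(0,\infty)\times[0,\bar\mu_i]$ and a random seed. These are independent of one another and of the arrivals. Node $i$ completes a service at time $t$ when $\Pi_i$ has a point $(t,u)$ with $u<\mu_i(a_i(t))$. We consider four classes of policies.

* **Local.** Here $a_i(t)=f_i(X_i(t-))$, with $f_i(k)>0$ for $k\ge1$. (A zero at $k\geq1$ would only trap $k$ customers forever.) A *randomized local* policy instead draws the allocation from a law depending on $X_i(t-)$, afresh at each step of the uniformized chain. Its service and cost rates in a state are the means under that law.
* **Feedback-free.** Let $\mathcal G_i$ be generated by the seed, the entire arrival process, and the entire processes $\Pi_1,\dots,\Pi_{i-1}$. Then $a_i$ is any process predictable for the filtration $\mathcal G_i\vee\sigma(\Pi_i|_{[0,t]})$.
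* **Feedback with delay $\tau$.** Here $a_i(t)$ depends predictably on the seed, the entire arrival process, $\Pi_1,\dots,\Pi_i$ before time $t$, and $\Pi_{i+1},\dots,\Pi_n$ before time $t-\tau$.
* **Centralized.** Here $a_i(t)$ is a function of $(X_1(t-),\dots,X_n(t-))$.

Each of the last three classes contains the local policies. The feedback-free class also contains every policy in which each node uses its own history, a common clock and common randomness. In no class does a node know its own future service randomness.

## 3. Optimization problem and allocation laws

For a process $Z$, write $\langle Z\rangle_T=T^{-1}\mathbb E\int_0^TZ(t)\,dt$. The average cost of a policy $\pi$ is

$$g(\pi;h)=\limsup_{T\to\infty}\sum_{i=1}^n\langle c_i(a_i)+h_iX_i\rangle_T .$$

Its infima over the four classes are denoted by $g_{\rm loc}(h)$, $g_{\rm ff}(h)$, $g_\tau(h)$ and $g_{\rm cen}(h)$. Only deterministic policies enter $g_{\rm loc}$. All four values are finite, and $g_\tau$ is nondecreasing in $\tau$.

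We use the following case of the theorem of Jackson (1963). Suppose node $i$ serves at a bounded rate $r_{i,k}>0$ when it holds $k\ge1$ customers. The line is positive recurrent if and only if, for each $i$, the equations

$$\lambda p_{i,k-1}=r_{i,k}\,p_{i,k},\qquad k\ge1,\tag{1}$$

have a probability solution. Its stationary law is then $\prod_ip_{i,x_i}$. Local policies can therefore be designed one node at a time.

Now consider one node and drop the index $i$. Let $N(t)$ count its arrivals, including any customers present at time 0, and let $D(t)$ count its departures, so that $X=N-D$. Batches are allowed, and $\mathbb EN(t)<\infty$. We say that the node has **exogenous input** if there is a $\sigma$-field $\mathcal G$, independent of $\Pi$, such that $N$ is $\mathcal G$-measurable and $a$ is predictable for $\mathcal G\vee\sigma(\Pi|_{[0,t]})$. Its **allocation law** on $[0,T]$ is $\nu_T(B)=\langle\mathbf 1\{a\in B\}\rangle_T$.

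A **regime** with values $(\nu,L)$ is a sequence of nodes with exogenous input and the same $\mu$, observed on intervals $[0,T_j]$, such that

$$\frac{\mathbb EN(T_j)}{T_j}\to\lambda,\qquad \frac{\mathbb EX(T_j)}{T_j}\to0,\qquad \nu_{T_j}\to\nu\ \text{weakly},\qquad\langle X\rangle_{T_j}\to L<\infty .\tag{2}$$

The input and the policy may depend on $j$.

The main example is a fixed node with $\mathbb EN(t)/t\to\lambda$ and $\limsup_T\langle X\rangle_T<\infty$. For $0<\delta<1$, average the bound $X(T)\le X(t)+N(T)-N(t)$ over $t\in[(1-\delta)T,T]$. This gives

$$\mathbb EX(T)\le\delta^{-1}\langle X\rangle_T+\lambda\delta T+o(T).$$

Hence $\mathbb EX(T)/T\to0$ and $\mathbb ED(T)/T\to\lambda$. By compactness, every sequence $T_j\to\infty$ has a subsequence along which (2) holds. Under a feedback-free policy of finite cost, this argument applies successively to nodes $1,\dots,n$, with $\mathcal G=\mathcal G_i$.

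For a probability law $\nu$ on $A$, let $Q$ be its nonincreasing quantile function. Thus $Q(U)$ has law $\nu$ when $U$ is uniform on $(0,1)$. Put

$$\Phi(y)=\Phi_\nu(y)=\frac1\lambda\int_0^y\mu(Q(u))\,du,\qquad\rho=\nu((0,\bar a]).$$

The quantity $\lambda\Phi(y)$ is the greatest throughput that can be delivered during a fraction $y$ of the time.

In a regime, $\int\mu\,d\nu=\lim_j\mathbb ED(T_j)/T_j=\lambda$. For any $\nu$ with $\int\mu\,d\nu=\lambda$, the function $\Phi$ is concave and Lipschitz, increases strictly from 0 to 1 on $[0,\rho]$, and equals 1 on $[\rho,1]$. Let $\Psi:[0,1]\to[0,\rho]$ be the inverse of $\Phi|_{[0,\rho]}$. It is convex and increasing, with $\Psi(1)=\rho$ and $\Psi(y)\le\rho y$.

We call $\nu$ **admissible** if $\int\mu\,d\nu=\lambda$ and $\rho<1$. Writing $\Psi^k$ for the $k$-th iterate, we then define

$$L_\nu=\sum_{k\ge1}\Psi^k(1)<\infty .$$

## 4. Structural properties and main results

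The first property constrains every policy. The other two construct policies with a prescribed allocation law.

**Property 4.1 (window inequality).** In every regime, $\nu$ is admissible. After passing to a subsequence, there is a nonincreasing function $K:[0,\infty)\to[0,1]$ such that the following hold, with $H(s)=\int_s^{s+1}K(v)\,dv$.

(i) $K(s)\le\Phi(H(s))$ for all $s\ge0$, and $H(0)\ge\rho$.

(ii) For every nondecreasing convex $\phi$ on $[0,\infty)$ with $\phi(0)=0$,

$$\int_0^\infty\phi'(s)K(s)\,ds\le\liminf_j\langle\phi(X)\rangle_{T_j}.$$

In particular, $\int_0^\infty K\le L$.

**Property 4.2 (local realization).** Let $\nu$ be admissible, and let the input be Poisson with rate $\lambda$.

(i) Some randomized local rule has stationary allocation law $\nu$ and mean queue length $L_\nu$.

(ii) For each holding cost $h>0$, some deterministic nondecreasing local rule has average cost at most $\int c\,d\nu+hL_\nu$.

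**Property 4.3 (periodic realization).** Let $\nu$ be admissible.

(i) There is a positive, nonincreasing, integrable Lipschitz function $K_*$ on $[0,\infty)$ such that $K_*=\Phi(H_*)$ and $H_*(0)=\rho$, where $H_*(s)=\int_s^{s+1}K_*(v)\,dv$.

(ii) Let customers arrive at times $0,1/\lambda,2/\lambda,\dots$. When $k\ge1$ customers are present and the last arrival was $\theta/\lambda$ time units ago, allocate $Q(H_*(k-1+\theta))$. Then the long-run allocation law is $\nu$, and the long-run queue length $X_*$ satisfies $\mathbb P(X_*\ge k)=H_*(k-1)$ for $k\ge1$.

Property 4.1 is proved in Appendix A, and Properties 4.2 and 4.3 in Appendix B. Our first theorem does not involve the resource costs.

**Theorem 1.** (i) *In every regime, $L_\nu\le2L$.*

(ii) *Take a feedback-free policy of finite cost. Take any sequence $T_j\to\infty$ along which the allocation law and mean queue length of each node $i$ converge, say to $\nu_i$ and $L_i$. Then there is a randomized local policy under which every node $i$ has allocation law $\nu_i$ and mean queue length at most $2L_i$.*

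**Proof.** To prove (i), let $W(y)=\sum_{k\ge0}\Psi^k(y)$. Each iterate is convex and increasing, so $W$ is too. Moreover,

$$W(y)\le\frac{y}{1-\rho},\qquad W(y)=y+W(\Psi(y)),\qquad W(\rho)=L_\nu .$$

Property 4.1(i) gives $\Psi(K(s))\le\min\{H(s),\rho\}\le H(s)$. By Jensen's inequality,

$$W(K(s))-K(s)=W(\Psi(K(s)))\le W(H(s))\le\int_s^{s+1}W(K(v))\,dv .$$

Integrate over $s\ge0$. All the integrals are finite, and the right side becomes $\int_0^\infty\min\{v,1\}W(K(v))\,dv$. Therefore

$$
\begin{aligned}
L\ \ge\ \int_0^\infty K(s)\,ds&\ \ge\ \int_0^1(1-s)W(K(s))\,ds\\
&\ \ge\ \frac12\int_0^1W(K(s))\,ds\ \ge\ \frac12W(H(0))\ \ge\ \frac12W(\rho)=\frac12L_\nu .
\end{aligned}
$$

The second line uses Chebyshev's integral inequality for the nonincreasing functions $1-s$ and $W(K(s))$, then Jensen's inequality, and then $H(0)\ge\rho$.

For (ii), each node gives a regime, as shown in Section 3. Use the rule of Property 4.2(i) for $\nu_i$ at node $i$. By Jackson's theorem, node $i$ then has allocation law $\nu_i$ and mean queue length $L_{\nu_i}\le2L_i$. ∎

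We next turn to costs, where randomization is no longer needed.

**Theorem 2.** *For every line as in Section 2:*

(i) $g_{\rm ff}(h)\le g_{\rm loc}(h)\le g_{\rm ff}(2h)\le2g_{\rm ff}(h)$.

(ii) $g_{\rm loc}(h)\le\lim_{\tau\to\infty}g_\tau(2h)\le2\lim_{\tau\to\infty}g_\tau(h)$.

*The bounds remain true if $g_{\rm loc}$ is taken over nondecreasing rules $f_i$ only.*

**Proof.** Suppose that for each node $i$ we have a regime with values $(\nu_i,L_i)$. Property 4.2(ii), Jackson's theorem and Theorem 1(i) give a nondecreasing local policy $f$ with

$$g(f;h)\le\sum_{i=1}^n\Big(\int c_i\,d\nu_i+2h_iL_i\Big).\tag{3}$$

If the regimes come from a feedback-free policy $\pi$ along a common sequence $T_j$, the right side is at most $g(\pi;2h)$. This proves the middle inequality of (i). The outer two are immediate.

For (ii) we condition on a window whose length is the delay. A similar device is used for inventory systems with long lead times by Xin and Goldberg (2018). Take $\tau_j\to\infty$. Choose a policy with delay $\tau_j$, and a large time $S_j$, such that the expected cost on $[0,S_j+\tau_j]$ with holding rates $2h$ is at most $S_j(g_{\tau_j}(2h)+1/j)$. Let $t_0$ be uniform on $[0,S_j]$ and independent of everything else. For every $t\in[0,\tau_j]$, the expected cost rate at time $t_0+t$ is then at most

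$$g_{\tau_j}(2h)+1/j\le g_{\rm loc}(2h)+1 .$$

In particular, $\mathbb EX_i(t_0+t)$ is bounded uniformly in $i$, $j$ and $t$.

Observe node $i$ on $[t_0,t_0+\tau_j]$. Let $\mathcal G$ be generated by $t_0$, the seed, the external arrivals, all $\Pi_l$ with $l\ne i$, and $\Pi_i|_{[0,t_0]}$. No upstream node can react within the window to the points of $\Pi_i$ after $t_0$. Hence the initial content and the input of node $i$ in the window are $\mathcal G$-measurable. The shift of $\Pi_i$ by $t_0$ is independent of $\mathcal G$, so this input is exogenous.

The cumulative input of node $i$ equals the cumulative external input minus $X_1+\dots+X_{i-1}$. Its expected input in the window, including the initial content, is thus $\lambda\tau_j+O(1)$. Its expected final content is $O(1)$. Along a subsequence, the windows therefore form a regime for every $i$, with $T_j=\tau_j$. For these regimes the right side of (3) is at most $\lim_\tau g_\tau(2h)$. ∎

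The same window inequality identifies the best possible input to a controlled node.

**Theorem 3.** *Consider any regime with allocation law $\nu$, and let $X_*$ be as in Property 4.3. For every nondecreasing convex function $\phi$ on the nonnegative integers,*

$$\liminf_j\langle\phi(X)\rangle_{T_j}\ge\mathbb E\phi(X_*).$$

*The periodic input and policy of Property 4.3 attain this bound, with the same allocation law.*

**Proof.** Assume $\phi(0)=0$ and extend $\phi$ by linear interpolation. Pass to a subsequence attaining the lower limit, and take $K$ from Property 4.1. Put

$$\Delta(s)=\int_s^\infty\big(K_*(v)-K(v)\big)\,dv .$$

This function is continuous and tends to 0. Suppose that it takes a positive value, and let $s_0$ be its largest maximizer. Then

$$H_*(s_0)-H(s_0)=\Delta(s_0)-\Delta(s_0+1)>0 .$$

Since $H(0)\ge\rho=H_*(0)$, we have $s_0>0$. By continuity, $H<H_*\le\rho$ near $s_0$. Since $\Phi$ increases strictly on $[0,\rho]$, it follows that $K\le\Phi(H)<\Phi(H_*)=K_*$ there. So $\Delta$ is strictly decreasing near $s_0$, which is a contradiction.

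Thus $\int_s^\infty K_*\le\int_s^\infty K$ for every $s\geq0$. Because $\phi'$ is nonnegative and nondecreasing,

$$\mathbb E\phi(X_*)=\sum_{k\ge1}\big(\phi(k)-\phi(k-1)\big)H_*(k-1)=\int_0^\infty\phi'K_*\le\int_0^\infty\phi'K .$$

Property 4.1(ii) completes the proof. ∎

If $\nu$ is supported on 0 and one positive allocation, the periodic policy serves at a fixed rate. Theorem 3 then gives the D/M/1 bound of Hajek (1983).

We now show that the constant in Theorem 2 cannot be improved, and that some restriction on feedback is necessary.

**Theorem 4.** *Among two-node lines with linear functions $\mu_i$ and $c_i$:*

(i) *The supremum of $g_{\rm loc}/g_{\rm ff}$ is 2. It is approached by policies in which node 2 is local and node 1 uses only its queue length and the time since its last departure.*

(ii) *The supremum of $g_{\rm loc}/g_{\rm cen}$ is infinite.*

**Proof.** Take $\lambda<1$, a number $d\in(1,1/\lambda)$, and $M$ with $\lambda(d+1/M)<1$. Let

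$$\mu_i(a)=a,\qquad\bar a_1=M,\qquad\bar a_2=1,\qquad c_i(a)=\eta a,\qquad h=(\eta,1).$$

For a local policy of finite cost, (1) gives $p_{2,k}\ge\lambda p_{2,k-1}$. Hence $\mathbb P(X_2\ge k)\ge\lambda^k$, and $g_{\rm loc}\ge\lambda/(1-\lambda)$.

For (i), let node 1 pause for $d$ time units after each departure. Otherwise let both nodes work at full rate whenever they are nonempty. The content of node 1 is at most that of a stable M/G/1 queue with service time $d+\mathrm{Exp}(M)$. Its mean is thus bounded independently of $\eta$.

The interarrival times at node 2 are at least $d$ and are independent of its service times. By Lindley's recursion, each waiting time there is at most the corresponding one in a D/M/1 queue with spacing $d$. The bound of Kingman (1962) states that the mean wait in a GI/G/1 queue is at most the sum of the interarrival and service variances, divided by twice the difference of their means. Here that is $1/(2(d-1))$. Hence

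$$g_{\rm ff}\le\lambda\Big(1+\frac1{2(d-1)}\Big)+O(\eta).$$

Let $\eta\downarrow0$, and then let $d\uparrow1/\lambda$, enlarging $M$ as needed. The resulting lower bound on $g_{\rm loc}/g_{\rm ff}$ tends to $2/(2-\lambda)$. Now let $\lambda\uparrow1$. Theorem 2 gives the matching upper bound.

For (ii), use full rates, but let node 1 work only when node 2 is empty. The line is then a stable M/G/1 queue with service time $\mathrm{Exp}(M)+\mathrm{Exp}(1)$, and $X_2\le1$. So $g_{\rm cen}\le1+O(\eta)$, while $\lambda/(1-\lambda)$ is unbounded. ∎

Finally, take $n=1$. A feedback-free policy is now one that knows all arrival times in advance. Call a policy *online* if it uses only the seed and the past of the arrival and service processes. For a budget $C$, let $L_{\rm on}(C)$ and $L_{\rm ff}(C)$ be the infima of $\limsup_T\langle X\rangle_T$ over these two classes, subject to $\limsup_T\langle c(a)\rangle_T\le C$.

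**Theorem 5.** *For one node with Poisson input, $L_{\rm on}(C)\le2L_{\rm ff}(C)$ for every budget $C$. No smaller constant works for all models and budgets, even when $\mu(a)=a$ and $c$ is convex with two linear pieces.*

The inequality follows from Theorem 1(ii), because randomized local policies are online. Sharpness is proved in Appendix C.

## 5. Conclusion

In a line of exponential nodes with linear holding costs, memory, upstream information and foresight together can at most halve the mean queue length of a node, for a given distribution of its resources. Any larger saving requires information from downstream. Several questions remain open.

(i) The example in Theorem 4(i) has $h_1$ much smaller than $h_2$. We do not know the best constant in Theorem 2(i) when the holding costs are equal.

(ii) Theorem 2(ii) is a limit for a fixed model. It would be useful to know how large the delay must be in terms of the load and the cost functions.

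(iii) Our proofs use exponential service. For other service distributions, the value of memory and foresight presumably depends on the service variability.

## Appendix A

**Proof of Property 4.1.**

*Step 1: a balance identity.* Consider one node with exogenous input on $[0,T]$, and fix $y\in(0,1)$. Condition on $\mathcal G$, so that the input is deterministic and $\Pi$ keeps its law. Define

$$y_k(t)=\mathbb P(X(t)\ge k\mid\mathcal G),\qquad q_t(u)=\#\{k\ge1:y_k(t)>u\},\qquad S(t)=\sum_{k\ge1}\min\{y,y_k(t)\}.$$

The function $q_t$ is the nonincreasing conditional quantile function of $X(t)$. The sum defining $S$ has at most $N(T)$ nonzero terms, and $S(0)=yN(0)$.

Almost surely no service ends at an arrival time. Each arriving customer therefore replaces $y_k$ by $y_{k-1}$, where $y_0=1$. This increases $S$ by exactly $y$.

Between arrivals, the compensation formula for $\Pi$ shows that $y_k$ is absolutely continuous, with

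$$y_k'(t)=-\mathbb E\big[\mu(a(t))\mathbf 1\{X(t)=k\}\mid\mathcal G\big]\quad\text{for almost every }t.$$

The derivative of $\min\{y,y_k\}$ is $y_k'\mathbf 1\{y_k\le y\}$ almost everywhere. Also, $y_k(t)\le y$ if and only if $k>q_t(y)$. With $B_t=\{X(t)>q_t(y)\}$, we obtain

$$S(T)=yN(T)-\int_0^T\mathbb E\big[\mu(a(t))\mathbf 1_{B_t}\mid\mathcal G\big]\,dt .$$

Since $S(T)\le\mathbb E[X(T)\mid\mathcal G]$, taking expectations gives

$$\frac{y\,\mathbb EN(T)-\mathbb EX(T)}{T}\le\langle\mu(a)\mathbf 1_B\rangle_T\le\lambda\,\Phi_{\nu_T}\big(\langle\mathbf 1_B\rangle_T\big).\tag{4}$$

The last step is the Hardy–Littlewood inequality: over events of a given probability, the integral of a random variable is largest on the event where the variable is largest.

*Step 2: averaging the quantiles.* Let $m_T(u)=\langle q(u)\rangle_T$. This function is nonincreasing, and $m_T(u)\le\langle X\rangle_T/u$. Since $q_t$ is nonincreasing and integer-valued,

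$$\mathbb P(B_t\mid\mathcal G)=\int_0^1\mathbf 1\{q_t(u)>q_t(y)\}\,du=\int_0^y\min\{1,q_t(u)-q_t(y)\}\,du .$$

Apply Jensen's inequality to the concave function $\min\{1,\cdot\}$, and also to the convex function $\phi$. We get

$$\langle\mathbf 1_B\rangle_T\le\int_0^y\min\{1,m_T(u)-m_T(y)\}\,du,\qquad\int_0^1\phi(m_T(u))\,du\le\langle\phi(X)\rangle_T .\tag{5}$$

*Step 3: passage to the limit.* In a regime, Helly's theorem gives a subsequence along which $m_{T_j}$ converges at every point of $(0,1)$. The limit $m$ is finite, nonnegative and nonincreasing. Weak convergence of $\nu_{T_j}$ gives almost everywhere convergence of its quantile functions. Since $\mu$ is continuous and bounded, $\Phi_{\nu_{T_j}}\to\Phi$ uniformly. From (2), (4) and (5),

$$y\le\Phi\Big(\int_0^y\min\{1,m(u)-m(y)\}\,du\Big),\qquad0<y<1 .\tag{6}$$

Let $K(s)$ be the Lebesgue measure of $\{u\in(0,1):m(u)>s\}$. Then $\int_0^\infty\phi'K=\int_0^1\phi(m(u))\,du$. Part (ii) follows from (5) and Fatou's lemma.

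We also have $H(s)=\int_0^1\min\{1,(m(u)-s)^+\}\,du$, so (6) reads $y\le\Phi(H(m(y)))$. If $0<y<K(s)$, then $m(y)>s$, and hence $y\le\Phi(H(s))$. This proves $K(s)\le\Phi(H(s))$. Since $m\ge0$, we also get $y\le\Phi(H(0))$ for every $y<1$. Thus $H(0)\ge\rho$, which completes part (i).

It remains to show that $\rho<1$. Suppose $\rho=1$, so that $H(0)=1$. If $H(s)=1$, then $K=1$ on $[s,s+1)$, and part (i) forces $H=1$ on that interval. It follows that $K\equiv1$. This contradicts $\int K\le L$. ∎

## Appendix B

**Proof of Property 4.2.** For (i), put $z_k=\Psi^k(1)$ and $p_k=z_k-z_{k+1}$ for $k\ge0$. Since $0<z_{k+1}\le\rho z_k$, the $p_k$ are positive and sum to 1. In state $k$, allocate $Q(u)$ with $u$ uniform on $(z_{k+1},z_k)$. This allocation is zero for $k=0$ and positive for $k\geq1$. For $k\ge1$ the mean service rate is

$$r_k=\frac{\lambda\big(\Phi(z_k)-\Phi(z_{k+1})\big)}{p_k}=\frac{\lambda p_{k-1}}{p_k}.$$

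So $p$ is the stationary law, and its mean is $\sum_{k\ge1}z_k=L_\nu$. In stationarity $u$ is uniform on $(0,1)$, so the allocation law is $\nu$.

For (ii) we make one step of policy improvement. Let $\kappa_k$ be the mean resource cost in state $k$ under the rule above, and let $\gamma=\int c\,d\nu+hL_\nu$. Set $r_0=w_0=0$, and define

$$w_k=\frac1{\lambda p_{k-1}}\sum_{l\ge k}p_l(hl+\kappa_l-\gamma),\qquad k\ge1 .$$

Substitution gives

$$hk+\kappa_k-\gamma=r_kw_k-\lambda w_{k+1},\qquad k\ge0 .$$

The case $k=0$ uses $\sum_{l\geq0}p_l(hl+\kappa_l-\gamma)=0$. Also $|w_k|=O(k)$, because $p_l\le\rho^{l-k}z_k$ for $l\geq k$ and $p_{k-1}\ge(1-\rho)z_k$.

For each $k\ge1$, choose $u_k\in(z_{k+1},z_k)$ at which $c(Q(u))-\mu(Q(u))w_k$ is at most its mean $\kappa_k-r_kw_k$ on that interval. Put $f(k)=Q(u_k)$ and $f(0)=0$. Then

$$hk+c(f(k))-\gamma\le\mu(f(k))w_k-\lambda w_{k+1},\qquad k\ge0 .\tag{7}$$

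The rule $f$ is nondecreasing and positive for $k\ge1$. Moreover,

$$\lim_k\mu(f(k))=\lim_{u\downarrow0}\mu(Q(u))\ge\lambda/\rho>\lambda .$$

It therefore has a stationary law $\tilde p$ with a geometrically bounded tail. Multiply (7) by $\tilde p_k$ and sum over $k$. The series converge absolutely, and the right side sums to zero by (1). Hence the average cost of $f$ is at most $\gamma$. ∎

**Proof of Property 4.3.** For (i), note that $\Phi(y)\ge\min\{1,y/\rho\}>y$ on $(0,1)$, and that $\Phi$ has Lipschitz constant at most $\Lambda=\bar\mu/\lambda$. Fix $\varepsilon\in(0,\rho)$ and consider

$$x(t)=\varepsilon\quad(-1\le t<0),\qquad x(t)=\Phi\Big(\int_{t-1}^tx(v)\,dv\Big)\quad(t\ge0).$$

Iterating the right side, starting from the constant $\varepsilon$, gives an increasing sequence of nondecreasing functions with values in $[\varepsilon,1]$. Its limit $x$ solves the equation and is $\Lambda$-Lipschitz on $[0,\infty)$.

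The limit of $x$ at infinity is a positive fixed point of $\Phi$, so it equals 1. Hence there is $t_\varepsilon>0$ with $\int_{t_\varepsilon-1}^{t_\varepsilon}x=\rho$. Since $x(t)\le\Lambda(\varepsilon+\int_0^tx)$, Gronwall's inequality gives

$$1=x(t_\varepsilon)\le\Lambda\varepsilon e^{\Lambda t_\varepsilon}.$$

So $t_\varepsilon\to\infty$ as $\varepsilon\downarrow0$. By the Arzelà–Ascoli theorem, the functions $s\mapsto x(t_\varepsilon-s)$ converge locally uniformly along a subsequence. The limit $K_*$ is nonincreasing and Lipschitz, and satisfies $K_*=\Phi(H_*)$ and $H_*(0)=\rho$. It is integrable, because

$$K_*(s+1)\le H_*(s)=\Psi(K_*(s))\le\rho K_*(s).\tag{8}$$

Finally, $I(s)=\int_s^\infty K_*$ satisfies $I(0)\ge\rho$ and $I'=-K_*\ge-\Lambda I$. So $I$ never vanishes, and $K_*$ is positive.

For (ii), (8) shows that $H_*'(s)=K_*(s+1)-K_*(s)<0$. Thus $H_*$ is a continuously differentiable bijection from $[0,\infty)$ onto $(0,\rho]$. Differentiating $K_*=\Phi(H_*)$ gives, almost everywhere,

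$$\lambda K_*'(s)=-\mu\big(Q(H_*(s))\big)\big(K_*(s)-K_*(s+1)\big).$$

Between arrivals, these are exactly the forward equations for

$$\mathbb P(X\ge k\text{ at phase }\theta)=K_*(k-1+\theta),\qquad k\ge1,\quad0\le\theta<1 .$$

The forward equations have a unique solution from a given initial law, because the rates are bounded. Since $K_*(0)=1$, an arrival turns the law at phase $1-$ into the law at phase 0. We have therefore found a periodic stationary law. The chain observed just after arrivals is irreducible on $\{1,2,\dots\}$, so this law determines the long-run averages.

Averaging over $\theta$ gives $\mathbb P(X_*\ge k)=H_*(k-1)$. On $\{X_*\ge1\}$, the variable $X_*-1+\theta$ has density $K_*(s)-K_*(s+1)=-H_*'(s)$. Its image under $H_*$ therefore has density 1 on $(0,\rho)$. With the remaining probability $1-\rho$, the allocation is zero. Hence the allocation law is $\nu$. ∎

## Appendix C

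**Proof of sharpness in Theorem 5.** Fix $\alpha>0$ and $0<r<\alpha/(e^\alpha-1)$, so that $r<1$. Take

$$\lambda=1,\qquad A=[0,2],\qquad\mu(a)=a,\qquad c(a)=a+(a-r)^+=2a-r+(r-a)^+ .$$

Let $C=2-r+\varepsilon$. By Section 3, a policy with finite mean queue length has $\langle a\rangle_T\to1$. It therefore meets the budget exactly when $\limsup_T\langle(r-a)^+\rangle_T\le\varepsilon$.

Queue lengths of order $\log(1/\varepsilon)$ are familiar for piecewise linear costs; see Vineeth and Mukherji (2013). We compare the coefficients with and without foresight. Below, $O(1)$ denotes a quantity bounded independently of $\varepsilon$.

*Online policies.* For each level, the numbers of upcrossings and downcrossings differ by at most one. Arrivals have intensity 1 given the past. Hence, for a policy within the budget and each fixed $k\geq0$,

$$\langle\mathbf 1\{X\le k-1\}\rangle_T=\langle a\mathbf 1\{X\le k\}\rangle_T+o(1)\ge r\langle\mathbf 1\{X\le k\}\rangle_T-\varepsilon-o(1).$$

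Put $F_k=\limsup_T\langle\mathbf 1\{X\le k\}\rangle_T$. Then $rF_k\le F_{k-1}+\varepsilon$ and $F_{-1}=0$, so $F_k\le\varepsilon r^{-k-1}/(1-r)$. Summing $1-F_k$ over $0\le k<\lfloor\log(1/\varepsilon)/\log(1/r)\rfloor$ gives

$$L_{\rm on}(C)\ge\frac{\log(1/\varepsilon)}{\log(1/r)}-O(1).\tag{9}$$

*A policy with foresight.* Choose $\ell<1$ such that $\beta=\ell\alpha-r(e^\alpha-1)>0$. Define

$$J(t)=\inf_{u\ge t}\big(N(u)-\ell u\big),\qquad Y(t)=\ell t+J(t)-D(t).$$

For $s\le t$ we have $J(s)\ge\min\{J(t),N(s)-\ell t\}$ and $J(t)\le N(t)-\ell t$. Therefore

$$0\le J(t)-J(s)\le N(t)-N(s).\tag{10}$$

Also,

$$X(t)-Y(t)=\sup_{v\ge0}\big\{\ell v-N(t+v)+N(t)\big\}\ge0 .$$

The law of this supremum does not depend on $t$, and it has an exponential tail because $\ell<1$.

Fix $b\ge1$. When the node is nonempty, allocate 2 if $Y(t-)\ge b$, and allocate $r$ otherwise. Note that $Y\ge b$ implies $X\ge1$.

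We first bound the queue length. We have $Y(0)\le0$, and by (10) the upward jumps of $Y$ are at most 1. Considering the last time before $t$ at which $Y\le b$, we obtain

$$Y(t)\le b+1+\sup_{s\le t}\big\{\ell(t-s)+N(t)-N(s)-\Pi((s,t]\times[0,2])\big\}.$$

As a function of $t-s$, the process in braces has stationary independent increments, bounded jumps and drift $\ell-1<0$. Its supremum has a mean bounded uniformly in $t$. Hence $\mathbb EX(t)\le b+O(1)$, uniformly in $t$ and $b$.

We next bound the idle time. Condition on $N$, and let $Z=e^{\alpha(b-Y)}$. This process is then bounded on bounded time intervals, since $D\le N$. Increases of $J$ only decrease $Z$, and $Z\le1$ whenever allocation 2 is used. The drift of $Z$ is thus at most

$$Z\big(a(e^\alpha-1)-\ell\alpha\big)\le-\beta Z+2(e^\alpha-1).$$

Consequently,

$$\beta\int_0^T\mathbb E[Z(t)\mid N]\,dt\le Z(0)+2(e^\alpha-1)T .$$

If $X=0$, then $Y\le0$ and $Z\ge e^{\alpha b}$. The conditional idle fraction is at most 1, so the reverse Fatou lemma removes the conditioning and gives

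$$\limsup_T\langle\mathbf 1\{X=0\}\rangle_T\le\frac{2(e^\alpha-1)}{\beta}\,e^{-\alpha b}.$$

Under this policy, $(r-a)^+$ is nonzero only when the node is empty. The budget is therefore met with $b=\alpha^{-1}\log(1/\varepsilon)+O(1)$, and

$$L_{\rm ff}(C)\le\alpha^{-1}\log(1/\varepsilon)+O(1).\tag{11}$$

By (9) and (11), the lower limit of $L_{\rm on}(C)/L_{\rm ff}(C)$ as $\varepsilon\downarrow0$ is at least $\alpha/\log(1/r)$. Let $r\uparrow\alpha/(e^\alpha-1)$, and then let $\alpha\downarrow0$. Since $\log((e^\alpha-1)/\alpha)=\alpha/2+O(\alpha^2)$, this bound tends to 2. ∎
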